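# Iteration Bounds for the Fuzzy ISODATA Process That Are Independent of the Size and Dimension of the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Dunn's fuzzy ISODATA process (fuzzy $k$-means with exponent 2) has the descent property. For data of diameter at most 1, and while the mean criterion stays above a level $\kappa>0$, descent limits the number of iterations that move the prototypes by $\delta$ or more to $O(\delta^{-2})$. We lower this exponent, with constants that depend on $k$ and $\kappa$ but not on the number of points, the dimension, or the starting guess. For $k=2$ in any Hilbert space, and for every $k$ on the line, the number is $O(\delta^{-1}\log^{14k+3}(1/\delta))$. For arbitrary $k$ and dimension, the same bound, multiplied by a power of $1/r$, holds for the iterations whose distinct prototypes are at least $r$ apart. Without this proviso the number is $O(\delta^{-2+\varepsilon})$ for some $\varepsilon(k,\kappa)>0$. Four points in the plane can force order $1/\delta$ iterations, so the exponent 1 is optimal for $k=2$. The bounds apply to arbitrary distributions of bounded support. If the support has more than $k$ points, the whole sequence of prototypes is also shown to converge, provided that $k=2$ or that the least distance between prototypes does not tend to zero.

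## 1. Introduction

Fuzzy partitioning is a routine tool in image segmentation, in the analysis of biological measurements, and in the processing of large collections of feature vectors; see [1], [2]. The usual algorithm goes back to Dunn [3]. He proved that the partitions minimizing his criterion are fixed points of an explicit operator (his Theorem 3), and that iterating the operator never increases the criterion (his Theorem 5). His program stops when the prototypes move by less than a threshold $\delta$. Our concern is with how long this can take, in the worst case over all data sets and starting guesses.

The convergence theory begins with Bezdek [4], as corrected in [5]: limit points of the iteration are stationary. Sabin [6] treated general distributions. Hathaway and Bezdek proved local linear convergence at nondegenerate minima [7] and studied the criterion as a function of the prototypes alone [8]. Gröll and Jäkel [9] interpreted the process as steepest descent on that function. For a fixed finite data set the function is semialgebraic. The methods of [10]–[12] then give sequences of finite length, and hence $O(1/\delta)$ iterations, but with a constant that depends on the data set. For the hard counterpart of the algorithm, convergence on continuous data has been obtained under a tameness assumption on the density [13].

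As far as we know, the only bound that is uniform in the data is the one of order $\delta^{-2}$ which follows directly from descent. No better order is possible for general functions with a Lipschitz gradient in high dimension [14].

We show that Dunn's process does better. Normalize the data to diameter at most 1, and count the iterations of length at least $\delta$ at which the mean criterion is at least $\kappa$. Theorem 2 bounds their number by

$$C\,\delta^{-1}\log^{14k+3}(2/\delta)$$

if $k=2$ or the data are scalar. In general, the same bound, times a power of $1/r$, holds for the iterations whose distinct prototypes are $r$ apart, and $C\delta^{-2+\varepsilon}$ holds for all of them. The constants depend only on $k$ and $\kappa$. They are very large, so the result concerns the exponent rather than practical iteration counts. Theorem 4 shows that the exponent 1 is optimal for $k=2$. Theorem 3 gives convergence for any bounded distribution with more than $k$ support points, if $k=2$ or the prototypes do not merge.

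The proof rests on three properties of the criterion that hold uniformly in the data. Its nearly stationary points form a set of bounded covering dimension (Sect. 3).It is analytic away from collisions of prototypes. Finally, its Hessian is uniformly positive on a subspace of codimension at most $7k$. Together these imply that the process can move slowly only at a small set of criterion values (Sect. 4).

Several of the tools are borrowed. Counting nearly critical values by polynomial approximation is Yomdin's idea [15]. The reduction to finitely many variables follows Simon [16], and the covering argument is of the kind introduced by Mallet-Paret [17]. The Hessian of the reduced criterion was studied in [18], and an operator of fixed trace like ours appears in the analysis of total collapse in [19].

## 2. The Fuzzy ISODATA Process and Its Reduced Criterion

Let $V$ be a real separable Hilbert space, let $Q\subset V$ be a closed convex set of diameter at most 1, and let $\mu$ be a Borel probability measure on $Q$. The setting of [3] is the uniform measure on a finite set, after a change of scale.

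Fix $k\ge2$. A *configuration* is a $k$-tuple $v=(v_1,\dots,v_k)\in V^k$ of *prototypes*, with norm $\|v\|^2=\sum_j|v_j|^2$. For a fuzzy partition $u$, that is, functions $u_j\ge0$ with $\sum_j u_j=1$, the mean criterion is

$$J(u,v)=\int\sum_j u_j(x)^2\,|x-v_j|^2\,d\mu(x).$$

Put $g_j=|x-v_j|^2$. If $x$ is not a prototype, let

$$f(x,v)=\Big(\sum_j 1/g_j\Big)^{-1},\qquad u_j(x,v)=f/g_j. \tag{1}$$

If $x$ is a prototype, put $f=0$ and divide the unit membership in any way among the prototypes equal to $x$. These memberships minimize $J(\cdot,v)$ by [3], so

$$F(v):=\int f(x,v)\,d\mu=\min_uJ(u,v).$$

The weights and weighted means of this partition are

$$A_j(v)=\int u_j^2\,d\mu,\qquad T_j(v)=A_j(v)^{-1}\int u_j^2\,x\,d\mu .$$

The process is as follows.

Step 1. Choose a fuzzy partition with all weights positive, and let $v^0\in Q^k$ consist of its weighted means.

Step 2. Given $v^t$, compute $v^{t+1}=T(v^t)$.

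Step 3. Stop if $\|v^{t+1}-v^t\|<\delta$. Otherwise return to Step 2.

Dunn tests the largest change in a coordinate. In an orthonormal basis this is at most our norm, so our upper bounds apply to his test. For the analysis we let the sequence continue as long as $F(v^t)>0$.

Write $e_j=(v_j-x)/|v_j-x|$, with $e_j=0$ if $x=v_j$. Let $A_j^\circ$ be the integral of $u_j^2$ over the points that are not prototypes.

**Lemma 1.**

a. If $x$ is not a prototype, then for $h\in V^k$,

$$\sum_j u_j^2\big(|h_j|^2-4\langle e_j,h_j\rangle^2\big)\le\tfrac12\nabla^2f(h,h)\le\sum_j u_j^2|h_j|^2. \tag{2}$$

b. The functions $f(x,\cdot)$ and $F$ have 6-Lipschitz gradients on $V^k$, and $\nabla_jf=2u_j^2(v_j-x)$.

c. If $v\in Q^k$ and $F(v)>0$, then $F\le1$, $\|\nabla F\|\le2$, and

$$F^2\le A_j^\circ\le A_j\le1,\qquad \nabla_jF=2A_j(v_j-T_j), \tag{3}$$

$$F(v)-F(Tv)\ge\sum_jA_j|T_j-v_j|^2\ge\tfrac14\|\nabla F(v)\|^2. \tag{4}$$

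*Proof.*

a) Put $\ell_j=\langle v_j-x,h_j\rangle/g_j$ and $\bar\ell=\sum u_j\ell_j$. Differentiation of (1) along $h$ gives $\dot f=2f\bar\ell$ and $\dot u_j=2u_j(\bar\ell-\ell_j)$, and then

$$\tfrac12\ddot f=\sum_j u_j^2|h_j|^2-4f\sum_j u_j(\ell_j-\bar\ell)^2.$$

The last sum lies between $0$ and $\sum u_j\ell_j^2$, and $fu_j\ell_j^2=u_j^2\langle e_j,h_j\rangle^2$.

b) Where no prototype equals $x$, the gradient formula follows from $\dot f=2f\bar\ell$, and (2) gives $\|\nabla^2f\|\le6$. Since $0\le f\le\min g_j$ and $|u_j^2(v_j-x)|^2\le f$, the gradient exists, vanishes and is continuous at the remaining configurations. A segment either consists of such configurations or contains at most $k$ of them. The Lipschitz bound follows for $f$, and by integration for $F$.

c) Since $g_j\le1$, we have $f\le 1$ and $u_j\ge f$. Hence $A_j^\circ\ge\int f^2\,d\mu\ge F^2$. The gradient formula follows from b, and $\|\nabla F\|\le2\sum A_j\le2$. With $u=u(\cdot,v)$,

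$$F(Tv)\le J(u,Tv)=J(u,v)-\sum_jA_j|T_j-v_j|^2 .$$

Together with (3), this proves (4). QED

From now on, fix $0<\kappa\le1$ and put $\alpha=\kappa^2/4$. Unless stated otherwise, $C,c,c_0,c_1,\dots$ denote positive constants depending only on $k$ and $\kappa$.

By (3) and (4), an iteration of length at least $\delta$ that starts at $F\ge\kappa$ lowers $F$ by at least $\kappa^2\delta^2$. There are therefore at most $\kappa^{-2}\delta^{-2}$ such iterations. This is the bound to be improved.

## 3. Nearly Stationary Configurations

**Definition 1.** For $\gamma>0$ let

$$K(\gamma)=\{v\in Q^k: F(v)\ge\kappa/2,\ \|\nabla F(v)\|\le\gamma\},$$

and let $K^+(\gamma)$ be the subset on which $F\ge\kappa$.

On $K(\gamma)$ we have $A_j\ge A_j^\circ\ge\alpha$. At scales above $\gamma$, this set behaves like a set of bounded dimension, whatever the dimension of $V$.

**Lemma 2.** There is a constant $D=D(k,\kappa)\ge1$ with the following property. If $\gamma\le c\rho$ and $\rho\le R$, then every set $S\subset K(\gamma)$ of diameter at most $R$ is covered by $C(R/\rho)^D$ balls of radius $\rho$ centered in $S$.

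*Proof.* Fix $v\in S$ and $s\ge\rho$, and let $w\in S$ satisfy $\|w-v\|\le s$. For every $x$,

$$\big(u_j(x,w)^2-u_j(x,v)^2\big)(v_j-x)=\tfrac12\big(\nabla_jf(x,w)-\nabla_jf(x,v)\big)-u_j(x,w)^2(w_j-v_j).$$

The right side has norm at most $4s$. The left side is therefore $\lambda(x)e_j(x)$, where $|\lambda|\le4s$ and $e_j$ is formed at $v$. Integration gives

$$A_j(w)(w_j-v_j)=\tfrac12\big(\nabla_jF(w)-\nabla_jF(v)\big)-\int\lambda e_j\,d\mu. \tag{5}$$

The positive operator $\int e_j\otimes e_j\,d\mu$ has trace at most 1 and does not depend on $w$. Let $P_j$ project onto its $M$ leading eigenvectors, or onto $V$ if $\dim V<M$. If $h$ is a unit vector with $P_jh=0$, then $\int\langle e_j,h\rangle^2d\mu\le1/M$. By (5) and the Cauchy–Schwarz inequality,

$$\alpha\,|(I-P_j)(w_j-v_j)|\le\gamma+4sM^{-1/2}.$$

Choose $M$ and $c$ so that $\sqrt k\,(c+4M^{-1/2})\le\alpha/8$. Then every such $w$ lies within $s/8$ of one ball of radius $s$ in an affine space of dimension at most $kM$. That ball is covered by $17^{kM}$ balls of radius $s/8$. Hence the points $w$ are covered by $17^{kM}$ balls of radius $s/4$, and so by as many balls of radius $s/2$ centered in $S$.

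Start with $s=R$ and repeat until the radius is at most $\rho$. This proves the lemma with $D=kM\log_217$. QED

## 4. Nearly Stationary Values

**Definition 2.** For $S\subset V^k$, let $\mathcal N(S,\gamma)$ be the least number of closed intervals of length $\gamma^2$ that cover $F(S)$.

**Definition 3.** For $v\in Q^k$, let $r_j(v)$ be the distance from $v_j$ to the nearest prototype different from $v_j$, or 1 if there is none. Put

$$\operatorname{gap}(v)=\min_jr_j(v),\qquad \Delta_v=\{h\in V^k:h_i=h_j\text{ whenever }v_i=v_j\}.$$

For $0<\gamma\le2$ we abbreviate $L=\log(4/\gamma)$, and we put $a=14k+3$. Trivially, $\mathcal N(Q^k,\gamma)\le C\gamma^{-2}$. Three lemmas prepare the way for a better bound on nearly stationary sets.

**Lemma 3.** There is a constant $\theta=\theta(k)\in(0,1)$ such that, for every $v\in Q^k$, the function $h\mapsto F(v+h)$ on $\Delta_v$ extends holomorphically to the complex domain $|h_j|<\theta r_j(v)$, $1\le j\le k$, and is bounded there by $C$. If $r\le\operatorname{gap}(v)$, the extension satisfies

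$$|F(v+h)-F(v)-\langle\nabla F(v),h\rangle|\le C\|h\|^2\qquad(\|h\|\le\theta r/2). \tag{6}$$

*Proof.* Extend the inner product bilinearly, and put $g_j(h)=\langle x-v_j-h_j,\,x-v_j-h_j\rangle$. Fix $x\in Q$, and let $v_i$ be a nearest prototype, of multiplicity $n_i$. On $\Delta_v$, near $h=0$,

$$f(x,v+h)=\frac{g_i(h)}{n_i+\sum_{j:\,v_j\ne v_i}g_i(h)/g_j(h)}. \tag{7}$$

Put $R_j=\max(r_j(v),|x-v_i|)$. If $v_j\ne v_i$, then $|x-v_j|\ge\frac12\max(R_i,R_j)$. On the domain where $|h_l|<\theta R_l$ for all $l$, both $g_i$ and $g_j$ therefore change by at most $12\theta g_j(0)$.

For small $\theta(k)$, each quotient in the denominator of (7) is thus within $1/(2k)$ of a number in $[0,1]$. The denominator has real part at least $1/2$. Consequently (7) is holomorphic on this domain, and

$$|f(x,v+h)|\le2\big(|x-v_i|+|h_i|\big)^2.$$

Integration over $x$ gives the first assertion.

Next put $R=\max(r,|x-v_i|)$. On the ball $\|h\|<\theta R$ we have $|f|\le8R^2$. Cauchy's estimates along complex lines bound the remainder after the linear term by $16\|h\|^2/\theta^2$ for $\|h\|\le\theta R/2$. Integration gives (6). QED

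The next lemma uses two published facts. Let $Z\subset\mathbb R^N$, $N\ge2$, be the zero set of a polynomial of degree at most $d$, where $d\ge2$. Then $Z$ has at most $C(N)d^N$ connected components [20]. If $Z$ lies in a ball of radius $R$, each component has geodesic diameter at most $C(N)Rd^{N-1}$ [21].

**Lemma 4.** Let $p$ be a real polynomial of degree at most $n$ on $\mathbb R^m$, where $n\ge2$. Let $B$ be a solid ellipsoid with semiaxes at most 1, and let $b>0$. The values of $p$ on $S=\{\xi\in B:|\nabla p(\xi)|\le b\}$ lie in at most $C(m)n^{m+2}$ intervals, each of length at most $C(m)\,b\,n^{m+1}$.

*Proof.* Translate so that $B=\{q\le1\}$ with $q$ a positive definite quadratic form. Then $S$ is the projection of

$$Z=\{(\xi,y_1,y_2):q(\xi)+y_1^2=1,\ \ b^{-2}|\nabla p(\xi)|^2+y_2^2=1\}.$$

By summing squares, $Z$ is the zero set of one polynomial of degree at most $4n$. It lies in a ball of radius 2. Along a path in $Z$, the value $p(\xi)$ changes by at most $b$ times the length of the path. Apply the two facts with $N=m+2$. QED

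**Lemma 5.** Let $v\in K(\gamma)$, $\operatorname{gap}(v)\ge r$ and $\gamma\le cr$.

a. There are a subspace $E\subset\Delta_v$ of dimension at most $7k$ and a real analytic function $G$ on a ball of $E$, holomorphic and bounded by $C$ on the complex ball $\|\xi\|<4c_0$, with the following property. Let $\zeta\in\Delta_v$ with $\|\zeta\|\le c_0$, let $\xi$ be its projection on $E$, and put $\sigma=\|\nabla F(v+r\zeta)\|/r$. Then

$$\left|\frac{F(v+r\zeta)-F(v)}{r^2}-G(\xi)\right|\le C\sigma^2,\qquad\|\nabla G(\xi)\|\le C\sigma. \tag{8}$$

b. The set $S=\{w\in K(\gamma)\cap(v+\Delta_v):\|w-v\|\le c_0r\}$ satisfies $\mathcal N(S,\gamma)\le C(r/\gamma)L^a$.

*Proof.*

a) Put $\Phi(\zeta)=r^{-2}(F(v+r\zeta)-F(v))$ on $\Delta_v$. By (6), $\Phi$ is holomorphic and bounded by $C$ for $\|\zeta\|<\theta/2$. By Cauchy's estimates, its first three derivatives have norm at most $C$ for $\|\zeta\|\le\theta/4$.

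Let $M_j=\int u_j^2\,e_j\otimes e_j\,d\mu$, integrated over the points that are not prototypes. This operator is positive and has trace $A_j^\circ$. The span $E_j$ of its eigenvectors with eigenvalue greater than $A_j^\circ/8$ therefore has dimension at most 7. Equal prototypes have equal spaces $E_j$, so $\Delta_v$ is the orthogonal sum of

$$E=\{h\in\Delta_v:h_j\in E_j\text{ for all }j\},\qquad E'=\{h\in\Delta_v:h_j\perp E_j\text{ for all }j\}.$$

By (7), a point $x=v_i$ contributes the nonnegative form $2|h_i|^2/n_i$ to the Hessian on $\Delta_v$. Applying (2) to the other points, we obtain, for $h\in E'$,

$$\nabla^2\Phi(0)(h,h)\ge2\sum_j\big(A_j^\circ|h_j|^2-4\langle h_j,M_jh_j\rangle\big)\ge\alpha\|h\|^2.$$

The compression $H$ of $\nabla^2\Phi(0)$ to $E'$ thus satisfies $\|H^{-1}\|\le1/\alpha$. For $\xi$ and $\eta$ in the complexifications of $E$ and $E'$, put

$$\Psi_\xi(\eta)=\eta-H^{-1}\nabla_\eta\Phi(\xi+\eta).$$

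By the bound on the third derivative, there is $c_1\le\theta/8$ such that $\|D\Psi_\xi\|\le1/2$ for $\|\xi\|,\|\eta\|\le c_1$. Also $\|\Psi_\xi(0)\|\le(\gamma/r+C\|\xi\|)/\alpha$. Choose $c$ and $c_0\le c_1/4$ so that this is at most $c_1/2$ for $\|\xi\|<4c_0$.

Then $\Psi_\xi$ is a contraction of the ball $\|\eta\|\le c_1$. Its fixed point $\psi(\xi)$ is the uniform limit of the iterates of $0$, so it is holomorphic in $\xi$ and real for real $\xi$. Define $G(\xi)=\Phi(\xi+\psi(\xi))$. Since $\nabla_\eta\Phi$ vanishes at $\xi+\psi(\xi)$, we have $\nabla G(\xi)=\nabla_\xi\Phi(\xi+\psi(\xi))$.

For $\zeta=\xi+\eta$ as in the statement,

$$\|\eta-\psi(\xi)\|\le2\|\eta-\Psi_\xi(\eta)\|\le2\sigma/\alpha.$$

Both inequalities in (8) now follow from the bound on $\nabla^2\Phi$.

b) Put $\sigma_0=\gamma/r$, so that $\gamma\le\sigma_0\le1$. Let $p$ be the Taylor polynomial of $G$ of degree $n=2+\lceil2\log_2(1/\sigma_0)\rceil\le CL$. Cauchy's estimates give $|G-p|\le C2^{-n}$ on the complex ball of radius $2c_0$. Hence $|G-p|$ and $\|\nabla G-\nabla p\|$ are at most $C\sigma_0^2$ on the ball of radius $c_0$.

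By (8), if $v+r\zeta\in S$, then $\Phi(\zeta)$ is within $C\sigma_0^2$ of a value $p(\xi)$ with $\|\xi\|\le c_0$ and $\|\nabla p(\xi)\|\le C\sigma_0$. Lemma 4, with $m\le7k$, shows that these values of $\Phi$ are covered by $Cn^{14k+3}/\sigma_0$ intervals of length $\sigma_0^2$. For $F$, the corresponding intervals have length $r^2\sigma_0^2=\gamma^2$. QED

**Theorem 1.** Let $0<\gamma\le2$.

a. For $0<r\le1$,
$$\mathcal N(\{v\in K(\gamma):\operatorname{gap}(v)\ge r\},\gamma)\le Cr^{-D}\gamma^{-1}L^a.$$

b. There is $\varepsilon=\varepsilon(k,\kappa)\in(0,1)$ such that $\mathcal N(K^+(\gamma),\gamma)\le C\gamma^{-2+\varepsilon}$.

c. If $k=2$ or $\dim V=1$, then $\mathcal N(K^+(\gamma),\gamma)\le C\gamma^{-1}L^a$.

*Proof.*

a) If $\gamma>cr$, the trivial bound $C\gamma^{-2}$ suffices. Otherwise divide the set according to the subspace $\Delta_v$, for which there are at most $C$ possibilities. By Lemma 2, each part is covered by $Cr^{-D}$ balls of radius $c_0r$ centered in that part. Apply Lemma 5b to each ball.

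In b and c we may assume that $\gamma$ is smaller than any given constant, again by the trivial bound.

b) We merge close prototypes. Let $P=k(k-1)/2$, and take radii

$$1\ge\rho_0>\rho_1>\dots>\rho_{P+1}=\gamma,\qquad \rho_{i+1}\le\rho_i/2.$$

Put $\gamma_i=7\sqrt k\,\rho_{i+1}$, and suppose that $\gamma_0^2\le\kappa/2$.

Let $v\in K^+(\gamma)$. One of the $P+1$ intervals $(\rho_{i+1},\rho_i]$ contains no distance between two prototypes. For this $i$, the relation $|v_j-v_l|\le\rho_{i+1}$ is an equivalence relation. Replace each prototype by a fixed representative of its class, and call the result $\bar v$. Then $\|v-\bar v\|\le\sqrt k\,\rho_{i+1}$, and Lemma 1b gives

$$\|\nabla F(\bar v)\|\le\gamma_i,\qquad|F(v)-F(\bar v)|\le4k\rho_{i+1}^2\le\gamma_i^2.$$

Thus $\bar v\in K(\gamma_i)$ and $\operatorname{gap}(\bar v)\ge\rho_i$. It follows that

$$\mathcal N(K^+(\gamma),\gamma)\le C\sum_{i=0}^P(\gamma_i/\gamma)^2\,\mathcal N\big(\{v\in K(\gamma_i):\operatorname{gap}(v)\ge\rho_i\},\gamma_i\big). \tag{9}$$

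Choose $\rho_{i+1}=\rho_i^{D+1}$, which is admissible for small $\gamma$. By part a, the $i$th term in (9) is at most $C\rho_i\gamma^{-2}L^a$. Finally, $\rho_i\le\rho_0=\gamma^{2\varepsilon}$, where $\varepsilon=\frac12(D+1)^{-P-1}$, and $L^a\le C\gamma^{-\varepsilon}$.

c) *Case 1* ($k=2$). Let $\bar x$ be the mean of $\mu$, and put $v^*=(\bar x,\bar x)$. For every $y$,

$$\nabla_jF(y,y)=(y-\bar x)/2. \tag{10}$$

Take $y$ to be the midpoint of $v_1$ and $v_2$. Since $\nabla F$ is Lipschitz, every $v\in K(\gamma)$ satisfies

$$\|v-v^*\|\le C(|v_1-v_2|+\gamma).$$

Fix a large constant $C_1$. If $|v_1-v_2|\le C_1\gamma$, then $|F(v)-F(v^*)|\le C\gamma^2$, because $\nabla F(v^*)=0$. These configurations require at most $C$ intervals.

Divide the others into classes $r\le|v_1-v_2|<2r$, with $r=1,\frac12,\frac14,\dots$. Each class has diameter at most $Cr$. By Lemma 2 it is covered by $C$ balls of radius $c_0r$ centered in the class, so by Lemma 5b it requires at most $C(r/\gamma)L^a$ intervals. Sum over $r$.

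*Case 2* ($V=\mathbb R$). Use (9) with $\rho_i=(28\sqrt k/\alpha)\rho_{i+1}$. Then $\gamma\le\gamma_i\le C\gamma$ and $\rho_i=4\gamma_i/\alpha$. It is therefore enough to prove the asserted bound for

$$S=\{v\in K(\gamma):\operatorname{gap}(v)\ge4\gamma/\alpha\}.$$

Let $v\in S$, and suppose that $|v_l-v_j|=r_j(v)=:r$. Put $I=[v_j-2r,\,v_j+2r]$ and

$$\varphi(x)=u_j^2(v_j-x)-u_l^2(v_l-x).$$

Then $|\int\varphi\,d\mu|\le\gamma$, and $|\varphi|\le5r$ on $I$. Outside $I$,

$$\varphi=f^2\big((v_j-x)^{-3}-(v_l-x)^{-3}\big).$$

By the mean value theorem, this expression has constant sign and modulus at least $3(2/3)^4ru_j^2\ge ru_j^2/2$. Hence

$$\alpha r/4\ge\gamma\ge\tfrac r2\big(\alpha-\mu(I)\big)-5r\mu(I),$$

so that $\mu(I)\ge\alpha/22$.

Divide $S$ into at most $CL^k$ classes, according to $\Delta_v$ and the dyadic numbers $s_j$ with $s_j\le r_j(v)<2s_j$. Note that $\gamma\le s_j\le1$. At most $22/\alpha$ disjoint intervals can have mass $\alpha/22$ or more. Within a class, $v_j$ is therefore confined to $C$ intervals of length $Cs_j$. This also holds when all prototypes coincide, since then $s_j=1$.

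Each class is consequently covered by $C$ ellipsoids

$$\Big\{w\in v+\Delta_v:\sum_j(w_j-v_j)^2/s_j^2\le\theta^2/16\Big\}$$

centered at members of the class. By Lemma 3, $F$ is holomorphic and bounded on the open complex ellipsoid four times as large. A Taylor polynomial of degree at most $CL$ approximates it within $\gamma^3$ on the doubled ellipsoid. Since $s_j\ge\gamma$, the gradients along $\Delta_v$ agree within $C\gamma^2$ on the ellipsoid itself.

Lemma 4, with $m\le k$ and $b=C\gamma$, gives $C\gamma^{-1}L^{2k+3}$ intervals of length $\gamma^2$ for each ellipsoid. The total is $C\gamma^{-1}L^{3k+3}\le C\gamma^{-1}L^a$. QED

## 5. Iteration Bounds and Convergence

We can now strengthen Dunn's descent theorem. Let $N(\delta)$ be the number of indices $t$ such that

$$F(v^t)\ge\kappa\quad\text{and}\quad\|v^{t+1}-v^t\|\ge\delta.$$

Let $N_r(\delta)$ count those among them for which $\operatorname{gap}(v^t)\ge r$. The indices need not be consecutive.

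**Theorem 2.** For every $k\ge2$ and $0<\kappa\le1$ there are positive constants $C$, $D$ and $\varepsilon$ with the following property. For every real separable Hilbert space, every probability measure on it whose support has diameter at most 1, every starting guess and tie-breaking rule, and all $0<\delta\le1$ and $0<r\le1$:

a. $N_r(\delta)\le Cr^{-D}\,\delta^{-1}\log^{14k+3}(2/\delta)$.

b. $N(\delta)\le C\delta^{-2+\varepsilon}$.

c. If $k=2$ or $\dim V=1$, then $N(\delta)\le C\delta^{-1}\log^{14k+3}(2/\delta)$.

*Proof.* By Lemma 1c, a counted index satisfies $2\alpha\delta\le\|\nabla F(v^t)\|\le2$. Divide the counted indices into classes

$$\gamma/2<\|\nabla F(v^t)\|\le\gamma,\qquad\gamma=2,1,\tfrac12,\dots,\quad\gamma\ge2\alpha\delta .$$

By (4), the sequence $F(v^t)$ is nonincreasing, and each index of class $\gamma$ lowers it by more than $\gamma^2/16$. An interval of length $\gamma^2$ therefore contains $F(v^t)$ for at most 16 indices of that class. The size of the class is thus at most 16 times the corresponding bound in Theorem 1. Summation over $\gamma$ gives all three assertions. QED

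**Corollary 1.** Suppose that $\inf F\ge\kappa$. Then Step 3 stops the process within $C\delta^{-2+\varepsilon}$ iterations. If also $k=2$ or $\dim V=1$, it does so within $C\delta^{-1}\log^{14k+3}(2/\delta)$ iterations.

**Corollary 2.** Suppose that $\inf F\ge\kappa$, and that $k=2$ or $\dim V=1$. For $0<\eta\le1$, at most $C\eta^{-1/2}\log^{14k+3}(2/\eta)$ iterations lower $F$ by $\eta$ or more.

Indeed, Lemma 1 gives $F(v)-F(Tv)\le5\|Tv-v\|^2$, so Theorem 2 applies with $\delta=\sqrt{\eta/5}$. Descent alone gives only $1/\eta$.

The reduction in Lemma 5 also yields convergence of the whole sequence, with no regularity assumption on $\mu$.

**Theorem 3.** Suppose that the support of $\mu$ has more than $k$ points. If $k=2$, or if $\min_{i\ne j}|v_i^t-v_j^t|$ does not tend to zero, then $v^t$ converges in norm to a fixed point of $T$.

*Proof.* Choose $k+1$ support points, more than $2\rho$ apart. For any configuration, one of them is farther than $\rho$ from all prototypes, and $f\ge\rho^2/(4k)$ within distance $\rho/2$ of it. Hence $\kappa:=\inf F>0$.

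By (4), $\nabla F(v^t)\to0$. For every $\gamma$, a tail of the sequence lies in $K(\gamma)$, so Lemma 2 shows that the sequence is totally bounded. Its limit points are critical points of $F$, and hence fixed points by (3).

Suppose first that the least distance between prototypes does not tend to zero. Then some limit point $v^*$ has $k$ distinct prototypes. Apply Lemma 5a at $v^*$, where $\Delta_{v^*}=V^k$. By (8), $G(0)=0$. Łojasiewicz's inequality [22] for the real analytic function $G$ gives $\vartheta\in[\frac12,1)$ such that $|G|^\vartheta\le C'\|\nabla G\|$ near $0$. Here and below, primed constants may depend on $\mu$ and $v^*$. By (8),

$$|F(w)-F(v^*)|^\vartheta\le C''\|\nabla F(w)\|$$

in a ball about $v^*$.

We finish as in [10]. Put $d_t=F(v^t)-F(v^*)\ge0$. If some $d_t=0$, the sequence is constant from then on, by (4). Otherwise, whenever $v^t$ lies in the ball,

$$d_t^{1-\vartheta}-d_{t+1}^{1-\vartheta}\ge\tfrac{1-\vartheta}4\,d_t^{-\vartheta}\|\nabla F(v^t)\|^2\ge c'\|v^{t+1}-v^t\|.$$

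Start at an index for which $\|v^t-v^*\|+d_t^{1-\vartheta}/c'$ is less than the radius of the ball. By telescoping, the sequence then stays in the ball and has finite length. It converges to $v^*$.

In the remaining case, $k=2$ and every limit point has equal prototypes. By (10), the only possible limit point is $(\bar x,\bar x)$. QED

## 6. A Slowly Converging Example

The power $\delta^{-1}$ in Theorem 2 is attained on the vertices of a rectangle that is nearly a square.

**Theorem 4.** Let $k=2$ and $0<\delta\le1/150$. There are four points in the plane, of diameter 1 and with $\inf F\ge1/36$, and a starting partition with the following property. The two prototypes always remain at least $1/2$ apart, and more than $1/(60\delta)$ initial iterations each change some coordinate by at least $\delta$.

*Proof.* We work on the unit circle and halve all lengths at the end. Put $\eta=15\delta\le1/10$, and give equal weight to the points

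$$\Big(\pm\sqrt{(1+\eta)/2},\ \pm\sqrt{(1-\eta)/2}\Big).$$

Their odd moments vanish, and their second moment matrix is $\Sigma=\frac12\operatorname{diag}(1+\eta,1-\eta)$.

For $v=(z,-z)$, put $p=2z/(1+|z|^2)$. Formula (1) gives $u_1(x)=\frac12(1+\langle x,p\rangle)$, and therefore

$$T(z,-z)=(z',-z'),\qquad z'=\frac{2\Sigma p}{1+\langle p,\Sigma p\rangle}. \tag{11}$$

If $\frac12\le|z|\le1$, then $\frac45\le|p|\le1$, and

$$|z'|\ge\frac{0.9\,|p|}{1+0.55\,|p|^2}>\frac12.$$

Also $|z'|\le1$, since $z'$ is a mean of unit vectors. Thus this range of $|z|$ is preserved.

By (11), each iteration multiplies the slope of $z$ by $\lambda=(1-\eta)/(1+\eta)$. Take the starting partition generated by a unit vector $z$ of slope $1/\lambda$. Then $z^t$ has slope $\lambda^t$.

For $t\le1/(4\eta)$ we have $\lambda^t\ge1-2\eta t\ge\frac12$. The sine of the angle between $z^t$ and $z^{t+1}$ is then

$$\frac{\lambda^t(1-\lambda)}{\sqrt{(1+\lambda^{2t})(1+\lambda^{2t+2})}}\ge\frac{\eta}{2(1+\eta)}.$$

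Hence $|z^{t+1}-z^t|\ge\eta/5$. After halving, some coordinate changes by at least $\eta/(10\sqrt2)\ge\delta$, and the prototypes are $|z^t|\ge\frac12$ apart.

Finally, the halved data points are more than $2/3$ apart. For any configuration, at least two of them are at distance $1/3$ or more from both prototypes. There $f\ge1/18$, so $F\ge1/36$. QED

For $k=2$ and fixed $\kappa\le1/36$, the worst case over all data of diameter at most 1 with $\inf F\ge\kappa$, in all dimensions, is therefore $\delta^{-1+o(1)}$ iterations.

Two questions remain. We do not know whether the logarithmic factor is needed. Also, for $k\ge3$ in dimension at least 2, we have reached the exponent 1 only for iterations whose distinct prototypes are separated. Merging prototypes do occur in practice [2], and for such runs we have only the bound $C\delta^{-2+\varepsilon}$.

## References

[1] J. Blömer, S. Brauer, and K. Bujna, "A theoretical analysis of the fuzzy K-means problem," *Proc. IEEE ICDM*, pp. 805–810, 2016.

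[2] P. Tiwari and P. Rathore, "Fuzzy e-means: Fuzzy c-means on large data with moving-average mini-batch updates," arXiv:2611.29241, 2026.

[3] J. C. Dunn, "A fuzzy relative of the ISODATA process and its use in detecting compact well-separated clusters," *J. Cybernetics*, vol. 3, no. 3, pp. 32–57, 1973.

[4] J. C. Bezdek, "A convergence theorem for the fuzzy ISODATA clustering algorithms," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 2, pp. 1–8, 1980.

[5] J. C. Bezdek, R. J. Hathaway, M. J. Sabin, and W. T. Tucker, "Convergence theory for fuzzy c-means: Counterexamples and repairs," *IEEE Trans. Syst. Man Cybern.*, vol. 17, pp. 873–877, 1987.

[6] M. J. Sabin, "Convergence and consistency of fuzzy c-means/ISODATA algorithms," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 9, pp. 661–668, 1987.

[7] R. J. Hathaway and J. C. Bezdek, "Local convergence of the fuzzy c-means algorithms," *Pattern Recognition*, vol. 19, pp. 477–480, 1986.

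[8] R. J. Hathaway and J. C. Bezdek, "Optimization of clustering criteria by reformulation," *IEEE Trans. Fuzzy Syst.*, vol. 3, pp. 241–245, 1995.

[9] L. Gröll and J. Jäkel, "A new convergence proof of fuzzy c-means," *IEEE Trans. Fuzzy Syst.*, vol. 13, pp. 717–720, 2005.

[10] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, pp. 531–547, 2005.

[11] H. Attouch, J. Bolte, and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems," *Math. Program.*, vol. 137, pp. 91–129, 2013.

[12] C. Josz, "Global convergence of the gradient method for functions definable in o-minimal structures," *Math. Program.*, vol. 202, pp. 355–383, 2023.

[13] L. Portales, E. Cazelles, and E. Pauwels, "On the sequential convergence of Lloyd's algorithms," arXiv:2405.20744, 2024.

[14] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, pp. 71–120, 2020.

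[15] Y. Yomdin, "The geometry of critical and near-critical values of differentiable mappings," *Math. Ann.*, vol. 264, pp. 495–515, 1983.

[16] L. Simon, "Asymptotics for a class of non-linear evolution equations, with applications to geometric problems," *Ann. of Math.*, vol. 118, pp. 525–571, 1983.

[17] J. Mallet-Paret, "Negatively invariant sets of compact maps and an extension of a theorem of Cartwright," *J. Differential Equations*, vol. 22, pp. 331–348, 1976.

[18] M. A. Ismail and S. Z. Selim, "Fuzzy c-means: Optimality of solutions and effective termination of the algorithm," *Pattern Recognition*, vol. 19, pp. 481–485, 1986.

[19] J. Yu, Q. Cheng, and H. Huang, "Analysis of the weighting exponent in the FCM," *IEEE Trans. Syst. Man Cybern. B*, vol. 34, pp. 634–639, 2004.

[20] J. Milnor, "On the Betti numbers of real varieties," *Proc. Amer. Math. Soc.*, vol. 15, pp. 275–280, 1964.

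[21] D. D'Acunto and K. Kurdyka, "Bounds for gradient trajectories and geodesic diameter of real algebraic sets," *Bull. London Math. Soc.*, vol. 38, pp. 951–965, 2006.

[22] S. Łojasiewicz, "Une propriété topologique des sous-ensembles analytiques réels," in *Les Équations aux Dérivées Partielles*. Paris: CNRS, 1963, pp. 87–89.
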